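# Learning Player-Agnostic Rewards from One Reactive Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned reward is player-agnostic if it prescribes near-optimal play against every opponent, including opponents never seen in training. Fu, Tacchetti, Perolat and Bachrach (2021) obtained such rewards by restricting to identifiable classes, and asked whether they can instead be learned by watching one agent in many games. We answer this question for finite-horizon Markov games with linear reward classes. If the agent responds to one fixed opponent at a time, the worst-case number of opponents needed is exponential in the dimension $d$ of the class. In large $A\times B$ normal-form games it is $B^{\Theta(\epsilon^{-2}\log A)}$. In contrast, every game has a single opponent, reacting to earlier episodes, against which $\tilde O(\mathrm{poly}(d)/\epsilon^2)$ episodes of self-interested play yield an $\epsilon$-player-agnostic reward. No identifiability, coverage, entropy regularization or payments are needed. If the agent's play is only $\rho$-optimal, the best achievable error for small $\rho$ is $\tilde\Theta(d\sqrt\rho)$.

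## 1. Introduction

The main reason to infer an agent's reward, instead of cloning its policy, is to predict what it will do in a new situation. In a game, the new situation is usually a new opponent. Fu et al. (2021) showed that multi-agent inverse reinforcement learning (IRL) can be split into single-agent problems by freezing the other players. They also showed that the resulting rewards may say little about play against anyone else, and they called rewards without this defect *player-agnostic*.

They secured this property by assuming a reward class small enough to be identifiable. They left open how to obtain it for richer classes, and suggested fitting one reward to the agent's play against many different opponents. The difficulty is that the guarantee must hold for every opponent. An option that the agent prefers against only a few opponents may never appear in the data.

We determine what can be learned from opponents alone, in three steps.

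1. **One reactive opponent suffices.** Suppose the agent plays $T$ episodes against an opponent whose announced strategy depends on earlier episodes, and that the agent's average return is within $\rho$ of optimal. For every game and every $d$-dimensional reward class, we construct an opponent and an estimator whose expected worst-case error over all future opponents is
$$\tilde O\big(d\sqrt\rho+d^3\rho+d^{7/2}/\sqrt T\big)$$
(Theorem 4.5). The bound does not otherwise depend on the numbers of states, actions or players.

2. **Fixed opponents need superpolynomially many queries.** Suppose instead that the learner picks opponents adaptively and sees an exact best response to each. Then $2^{\Theta(d)}$ opponents are needed in the worst case. In normal-form games the number is $B^{\Theta(\epsilon^{-2}\log A)}$, which a lookup table achieves (Theorems 5.1 and 5.2).

3. **The leading term is optimal.** No opponent and estimator can beat order $d\sqrt\rho$, however long the match (Theorem 6.1).

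The positive result rests on a threat that costs every reward in the class at least a $1/(d+1)$ share of what any opponent could cost it. The threat can be carried out without knowing the reward, so relief from it serves as a currency. The opponent pays in this currency for varied play, which makes a rational agent solve a regularized planning problem that we can invert. When the currency is worthless to the agent, its play under the threat already determines a good response to every opponent.

| Work | Game | Agent | Source of information |
|---|---|---|---|
| Fu et al. (2021) | Auctions, identifiable class | Nash | One equilibrium |
| Lee & Stewart (2016) | Repeated normal form | Exactly rational | Whole best-response correspondence |
| Zhang et al. (2025) | Normal form | No-regret | Payments and signals |
| Bergerault et al. (2026) | Normal form, linear class | Logit response | Chosen fixed opponents |
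| This paper | Markov, any linear class | Approximately rational | One match of polynomial length |

Table 1: Approaches to recovering rewards that remain valid against new opponents.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents and analyzes the reactive opponent. Section 5 treats fixed opponents, and Section 6 proves lower bounds for reactive ones.

## 2. Related Work

**Inverse reinforcement learning.** Optimal behavior does not determine a reward (Ng & Russell, 2000). The ambiguity can be reduced by observing several tasks (Amin et al., 2017). It can also be reduced by assuming a maximum-entropy agent (Ziebart et al., 2008) observed in sufficiently different environments (Cao et al., 2021; Rolland et al., 2022). Guarantees on average over a training distribution need no identification (Joshi et al., 2025). Our guarantee is uniform over opponents.

**Multi-agent IRL.** Freihaut and Ramponi (2025) show that a reward fitted to one equilibrium can have other equilibria that are highly exploitable. Barbara et al. (2026) estimate the set of payoffs compatible with one equilibrium. Liao et al. (2026) identify rewards in regularized zero-sum games under rank conditions. Bergerault et al. (2026) choose opponents actively for a logit responder in normal-form games, with a burn-in exponential in the inverse temperature. They leave dynamic games open.

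**Learning from responses.** Exponential lower bounds are known for learning an optimal commitment from best responses (Peng et al., 2019). Section 5 likewise hides a small response region, but does so at constant accuracy and with matching upper bounds. Alanqary et al. (2026) learn utilities from reactions to recommendations, and Zhang et al. (2025) learn them with payments. Haghtalab et al. (2022) treat an agent's foresight as an obstacle to be neutralized. Here it is what makes polynomial learning possible.

**Repeated games.** The closest earlier result is due to Lee and Stewart (2016). They show that, under a weak condition, the best-response correspondence of a sufficiently long repeated game determines the payoffs. We use one realized match, give rates, and impose no condition on the game.

Several of our ingredients are classical. Continuation play can replace transfers (Fudenberg et al., 1994), and strictly concave payments elicit linear preferences (Savage, 1971). Approachability (Blackwell, 1956) can restrain many types of agent at once (Hart, 1985). Arunachaleswaran et al. (2024) view a committed strategy as a menu of outcomes offered to the other player. Our threat runs the response-based approachability algorithm of Bernstein and Shimkin (2015). What we add is the choice of its target, the payment rule, and an analysis that remains valid as the opponent's influence vanishes.

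## 3. Preliminaries

### 3.1 Markov Games and Reward Classes

We consider a finite-horizon Markov game with finite state and action sets and known dynamics. States and actions are publicly observed. One player is the *agent*. The other players are merged into one *opponent*, whose action is their joint action. Both sides have at least two actions in every state.

A *pure policy* maps histories within an episode to actions, and a *policy* is a distribution over pure policies. We write $\pi$ for a policy of the agent and $y$ for a policy of the opponent.

A trajectory $\tau$ has known features $\phi(\tau)\in\mathbb R^d$. The agent's return is $\theta\cdot\phi(\tau)$ for an unknown $\theta$, with
$$|\theta\cdot\phi(\tau)|\le1,\qquad \|\phi(\tau)\|_2\le1,\qquad\|\theta\|_2\le\sqrt d .$$
By John's theorem, any $d$-dimensional linear class has coordinates in which the first condition implies the other two. Unrestricted tabular rewards are a special case.

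Let $\phi(\pi,y)$ be the expected feature vector, which is bilinear in $(\pi,y)$. Let $F$ be the convex hull of these vectors, and define
$$f(y)=\max_\pi\theta\cdot\phi(\pi,y),\qquad M=\max_{x\in F}\theta\cdot x,\qquad \ell=M-\min_y f(y).$$
We call $\ell\in[0,2]$ the opponent's *leverage*. It is unknown and may be zero.

### 3.2 Player-Agnostic Rewards

**Definition 3.1.** *A predictor $P$ maps opponent policies to agent policies. Its error is*
$$\mathrm{Err}(P)=\sup_y\big[f(y)-\theta\cdot\phi(P(y),y)\big].$$
*The error $\mathrm{Err}(\hat\theta)$ of a reward is the largest error of a predictor that best-responds under $\hat\theta$. The reward is $\epsilon$-player-agnostic if $\mathrm{Err}(\hat\theta)\le\epsilon$.*

Fu et al. (2021, Definition 5.1) compare optimal values instead of optimal policies. Behavior can reveal values only up to a positive affine map. After Theorem 4.5 we show that our estimator also meets their definition up to such a map.

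### 3.3 Fixed and Reactive Opponents

In a *query*, the learner chooses a policy $y$ and receives an entire best-response policy of the agent. This gives all the demonstration data available to single-agent IRL in the MDP induced by $y$.

In a *match*, the game is played for $T$ consecutive episodes. The learner controls the opponent and commits to a strategy that may depend on earlier episodes.

**Definition 3.2.** *The agent is $\rho$-rational in a match if its expected total return is within $\rho T$ of the largest attainable against the opponent's strategy.*

The agent may spend this slack in any way, including on misleading the learner. An agent that optimizes exactly but discounts each episode by a factor $\beta$ is $(1-\beta)T$-rational.

### 3.4 Barriers

We work within the affine hull of $F$, and identify rewards that agree on its directions. If $F$ is a single point there is nothing to learn.

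Let $h$ be a $d$-self-concordant barrier on $F$. One always exists, for example the entropic barrier (Bubeck & Eldan, 2019; Chewi, 2023). Let $c$ be its minimizer and normalize $h(c)=0$. Write $\|u\|_w=(u^\top\nabla^2h(w)u)^{1/2}$, with dual norm $\|\cdot\|_w^*$.

We use four standard facts (Nesterov, 2004, Sections 4.1 and 4.2). Here $w,x$ are interior points and $\delta=\|x-w\|_w$.

- **(B1)** The ellipsoid $\{x':\|x'-w\|_w\le1\}$ lies in $F$.
- **(B2)** $\|\nabla h(w)\|_w^*\le\sqrt d$, and $\nabla h(w)\cdot(x'-w)\le d$ for all $x'\in F$.
- **(B3)** $(\nabla h(x)-\nabla h(w))\cdot(x-w)\ge\frac{\delta^2}{1+\delta}$, and $h(x)-h(w)-\nabla h(w)\cdot(x-w)\ge\frac{\delta^2}{2(1+\delta)}$.
- **(B4)** If $\delta\le1/2$, then $\|\nabla h(x)-\nabla h(w)\|_w^*\le2\delta$.

For an integer $n\ge2$, let $F_n=(1-\frac1n)F+\frac1nc$.

**Lemma 3.3.** *(a) For interior $w$ and any $x\in F$, we have $\|x-w\|_w\le4d+\nabla h(w)\cdot(w-x)$.*

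*(b) For $x\in F_n$, we have $h(x)\le d\log n$, and $\|u\|_x\le4dn\|u\|_c$ for all $u$.*

*Proof.* (a) Put $\delta=\|x-w\|_w$ and $x'=(x+w)/2$. By (B3),
$$(\nabla h(x')-\nabla h(w))\cdot(x-w)\ge\frac{\delta^2}{2+\delta}\ge\delta-2.$$
By (B2), $\nabla h(x')\cdot(x-w)\le2d$. Since $2d+2\le4d$, the claim follows.

(b) Write $x=c+(1-1/n)(x'-c)$ with $x'\in F$. By (B2), the derivative of $t\mapsto h(c+t(x'-c))$ is at most $d/(1-t)$. Integrating gives the first bound.

If $\|u\|_c=1$, then $x\pm u/n\in F$ by (B1) at $c$. Apply (a) at $x$, with the sign for which the gradient term is nonpositive. This gives $\|u/n\|_x\le4d$. □

## 4. From One Reactive Opponent to a Player-Agnostic Reward

The opponent is built from two routines, each lasting $n$ episodes.

**SERVE** lets the agent choose the outcome. In coordinates centered at $c$ and orthonormal for $\|\cdot\|_c$, take the grid of mesh $1/(4d^2n^2)$. By Lemma 3.3(a), $F$ lies within distance $4d$ of $c$. A grid point of $F$ can therefore be named with $n_0=O(d\log(dn))$ bits. By Lemma 3.3(b) and (B1),
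$$\text{every }x\in F_n\text{ has an interior grid point }r\text{ with }\|r-x\|_x\le1/n.\tag{1}$$

In each of the first $n_0$ episodes, the opponent reads one bit from the agent's first action. The bits name an interior grid point $r$, called the *request*. Invalid strings name $c$.

By Carathéodory's theorem, $r$ is a convex combination of the expected features of at most $d+1$ pairs of pure policies. The remaining $n-n_0$ episodes follow a schedule, fixed in advance for each $r$, in which each pair appears within one of its proportional count. The opponent plays its half of each pair. The agent *complies* if all its actions agree with the other half.

**THREAT** starts from $u_0=0$ and does the following in episode $t$.

1. Compute a saddle point $(\pi_t,y_t)$ of the zero-sum game in which the agent maximizes $u_{t-1}\cdot\phi(\pi,y)$.
2. Let $z_t$ be the centroid of the convex set $\{\phi(\pi_t,y):y\text{ any policy}\}$.
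3. Play $y_t$, observe the trajectory $\tau_t$, and set $u_t=u_{t-1}+\phi(\tau_t)-z_t$.

Its output is $z=\frac1n\sum_tz_t$.

For an interior point $w$, define
$$\psi(w)=\max_y\min_\pi\nabla h(w)\cdot(w-\phi(\pi,y)).$$
This measures how far below $w$ an opponent could push an agent whose reward is $\nabla h(w)$.

> **Algorithm 1: Request, Rehearse, Settle**
>
> **Input:** match length $T=2n+1$. Set $\Lambda=4d\log n$ and $D=5(d+1)\Lambda$.
>
> 1. Run SERVE, receiving a request $r$. *Accept* it if the agent complied, $h(r)\le\Lambda$, and $\psi(r)\le D$.
> 2. If $r$ is accepted, toss a coin with heads probability $1-h(r)/\Lambda$. Otherwise set the coin to tails. Announce the coin through the opponent's first action in one episode.
> 3. On heads, run SERVE again. On tails, run THREAT, with output $z$.
> 4. Set $w=r$ if $r$ was accepted, and $w=(1-\frac1n)z+\frac1nc$ otherwise.
>
> **Return** $\hat\theta=\nabla h(w)$.

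Suppose heads is worth $g$ more per episode to the agent than tails. The agent then chooses $r$ to maximize $\theta\cdot r-(g/\Lambda)h(r)$, so that $\nabla h(r)$ is proportional to $\theta$. The analysis must show that $g$ is large whenever the leverage is, and that the output is still correct when the leverage is small.

### 4.1 Analysis

Besides the model of Section 3.1, we assume only that the agent is $\rho$-rational. Let $U^+$ and $U^-$ be its optimal expected average returns in SERVE and THREAT. Put
$$\eta=2\sqrt{d/n},\qquad\iota=(2n_0+d+4)/n.$$

Call $z\in F$ *balanced* if, for every $y$, there are a policy $\pi$ and a point $x'\in F$ such that
$$z=\frac{\phi(\pi,y)+d\,x'}{d+1}.$$
Balanced points form a convex set.

**Lemma 4.1 (Universal threat).** *Against any strategy of the agent, the output $z$ of THREAT is balanced, and the average observed feature vector $\bar\phi$ satisfies $E|\theta\cdot(\bar\phi-z)|\le\eta$. Consequently,*
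$$M-\ell\le U^-\le M-\frac{\ell}{d+1}+\eta .$$

*Proof.* The Minkowski–Radon theorem states that the centroid $z_t$ of a compact convex set of dimension at most $d$ has the following property: for each $x$ in the set, $z_t+(z_t-x)/d$ is also in the set. Taking $x=\phi(\pi_t,y)$ shows that $z_t$ is balanced. Hence so is $z$.

Write $z_t=\phi(\pi_t,y')$. Whichever policy $\pi$ the agent uses in episode $t$, the saddle point property gives
$$u_{t-1}\cdot\phi(\pi,y_t)\le u_{t-1}\cdot\phi(\pi_t,y_t)\le u_{t-1}\cdot z_t .$$
Thus $E\|u_t\|_2^2\le E\|u_{t-1}\|_2^2+4$. It follows that $E\|\bar\phi-z\|_2\le2/\sqrt n$, and so $E|\theta\cdot(\bar\phi-z)|\le\eta$.

Applying balance to a minimizer of $f$ gives $\theta\cdot z\le M-\ell/(d+1)$, which proves the upper bound on $U^-$. By the minimax theorem, the agent can secure $M-\ell$ in every episode, which proves the lower bound. □

**Lemma 4.2.** *In SERVE, requesting $r$ and complying earns an expected total of at least $n\,\theta\cdot r-(2n_0+d+1)$. For any strategy, and any event $K$ on which the agent complies, the expected total is at most*
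$$nM-nE[\mathbf 1_K(M-\theta\cdot r)]+2n_0+d+3 .$$
*Moreover, $M-2\iota\le U^+\le M$.*

*Proof.* Let $x_1,x_2,\dots$ be the scheduled expected features. Their total return is within $d+1$ of $(n-n_0)\theta\cdot r$, which gives the first claim.

For the second claim, consider scheduled episode $t$, and suppose the agent has not yet deviated. The conditional expected return of this episode is at most $\theta\cdot x_t$ plus twice the conditional probability of a deviation in it. Every other episode has conditional expected return at most $M$.

There is at most one first deviation. So if $\zeta$ scheduled episodes begin with no earlier deviation, the expected total is at most
$$nM-E\sum_{t\le\zeta}(M-\theta\cdot x_t)+2 .$$
The sum is always nonnegative. On $K$ it is at least $n(M-\theta\cdot r)-2n_0-d-1$. This proves the second claim.

Finally, $F_n$ contains a point of value at least $M-2/n$. By (1) and (B1), some request has value at least $M-4/n$. The first claim now gives $U^+\ge M-2\iota$, and $U^+\le M$ is immediate. □

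The next two lemmas turn information about one point $w$ into a guarantee against all opponents.

**Lemma 4.3.** *Whatever the agent does, the output of Algorithm 1 satisfies $\mathrm{Err}(\hat\theta)\le2D(M-\theta\cdot w)$.*

*Proof.* We first check that $\psi(w)\le D$. For an accepted request this holds by definition. Otherwise, balance lets us write, for each $y$,
$$w=t\,\phi(\pi,y)+(1-t)x',\qquad x'\in F,\quad t=\frac{1-1/n}{d+1}.$$
By (B2),
$$t\,\nabla h(w)\cdot(w-\phi(\pi,y))=(1-t)\nabla h(w)\cdot(x'-w)\le d.$$
So $\psi(w)\le2d(d+1)\le D$.

Now let $\hat x$ be the expected features of a $\hat\theta$-best response to any $y$. Then $\nabla h(w)\cdot(w-\hat x)\le D$, and Lemma 3.3(a) gives $\|\hat x-w\|_w\le4d+D$. By (B1), $\|\theta\|_w^*\le M-\theta\cdot w$. Therefore
$$M-\theta\cdot\hat x\le(1+4d+D)(M-\theta\cdot w)\le2D(M-\theta\cdot w).\tag{2}$$
Since $f(y)\le M$, the claim follows. □

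**Lemma 4.4.** *Suppose $\theta=\lambda\nabla h(w^*)$ with $0<4d\lambda\le\ell$. If $\delta=\|w-w^*\|_{w^*}\le1/4$, then $\mathrm{Err}(\nabla h(w))\le16\delta\ell$.*

*Proof.* Fix $y$. Let $x$ and $\hat x$ be the expected features of best responses under $\theta$ and $\nabla h(w)$, and let $e=\theta\cdot(x-\hat x)$. Since $\theta\cdot(w^*-x)\le\ell$, Lemma 3.3(a) gives
$$\lambda\|x-w^*\|_{w^*}\le2\ell,\qquad\lambda\|\hat x-w^*\|_{w^*}\le2\ell+e.\tag{3}$$
Using $\nabla h(w)\cdot(x-\hat x)\le0$ and then (B4),
$$e\le\lambda(\nabla h(w^*)-\nabla h(w))\cdot(x-\hat x)\le2\delta(4\ell+e).$$
As $2\delta\le1/2$, we obtain $e\le16\delta\ell$. □

We can now prove the main result.

**Theorem 4.5.** *There is an absolute constant $C$ such that, for every game, every $d$-dimensional reward class, every odd $T\ge3$ and every $\rho$-rational agent, Algorithm 1 satisfies*
$$E\,\mathrm{Err}(\hat\theta)\le C\Big(d\sqrt{\rho\log T}+d^3\rho\log T+\frac{d^{7/2}\log T}{\sqrt T}\Big).$$

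*Proof.* The error never exceeds 2, so for short matches any output will do. We may therefore assume that $\sqrt n$ exceeds a large constant multiple of $d^{7/2}\log T$. Then $n_0=O(d\log n)$ and $2\iota\le\eta$. By Lemmas 4.1 and 4.2, the difference $g=U^+-U^-$ satisfies
$$\frac{\ell}{d+1}-2\eta\le g\le\ell.\tag{4}$$

Let $K$ be the event that the first request $r$ is accepted. Let $J$ be the agent's expected total return divided by $n$, and let $J^*$ be its optimal value. Then $J\ge J^*-3\rho$. Put $\rho'=3\rho+3\iota$.

*Case 1: $\ell<4(d+1)\eta$.* Playing a maximin policy in every episode shows that $J^*\ge2(M-\ell)-1/n$. Lemmas 4.1 and 4.2 give
$$J\le2M-E[\mathbf 1_K(M-\theta\cdot r)]-E[\mathbf 1_{K^c}(M-\theta\cdot z)]+\eta+\iota .$$
On $K^c$ we have $|\theta\cdot(w-z)|\le2/n$. Hence $E[M-\theta\cdot w]\le2\ell+\eta+\rho'$. Lemma 4.3 now gives
$$E\,\mathrm{Err}(\hat\theta)=O(dD\eta+D\rho').\tag{5}$$

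*Case 2: $\ell\ge4(d+1)\eta$.* By (4), $g\ge\ell/(2(d+1))\ge2\eta$. Set $\lambda=g/\Lambda$, so that
$$4d\lambda\le\ell,\qquad\ell/\lambda\le2(d+1)\Lambda.\tag{6}$$
The worth of an accepted request, including the expected gain from the coin, is
$$\Psi(r)=\theta\cdot r+g-\lambda h(r).$$
Let $w^*$ maximize $\Psi$ over the interior of $F$. Then $\theta=\lambda\nabla h(w^*)$.

*Step 1: acceptance is worth seeking.* By Lemma 3.3(a),
$$\|c-w^*\|_{w^*}\le4d+2/\lambda\le4d+\Lambda\sqrt n/2\le n-1 .$$
By (B1), $w^*+(w^*-c)/(n-1)\in F$, which says that $w^*\in F_n$. Lemma 3.3(b) then gives $\lambda h(w^*)\le g/4$. By (B2), $M-\theta\cdot w^*\le d\lambda\le g/4$. Therefore
$$\Psi(w^*)\ge M+g/2.\tag{7}$$

*Step 2: a request near $w^*$ is accepted if the agent complies.* By (1), there is a request $r^*$ with $\|r^*-w^*\|_{w^*}\le1/n$. By (B2) and (B4), $\nabla h(r^*)\cdot(r^*-w^*)\le1$. Convexity gives $h(r^*)\le h(w^*)+1\le\Lambda$.

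For any $y$, let $x$ be the expected features of a true best response. By (B4), the first inequality in (3), and (6),
$$\nabla h(r^*)\cdot(r^*-x)\le1+\nabla h(w^*)\cdot(w^*-x)+\frac2n\|w^*-x\|_{w^*}\le1+\frac{2\ell}{\lambda}\le D .$$
Thus $\psi(r^*)\le D$.

Convexity and (B4) also give $\Psi(w^*)-\Psi(r^*)\le2\lambda/n^2\le\iota$. The agent can request $r^*$, comply, and play the last routine optimally. Lemma 4.2 therefore shows that
$$J^*\ge U^-+\Psi(w^*)-2\iota.\tag{8}$$

*Step 3: every other behavior is costly.* Let $\xi\ge0$ be the agent's expected shortfall from $U^+$ or $U^-$ in the last routine, conditional on the history before that routine. By Lemma 4.2,
$$J\le U^-+E[\mathbf 1_K\Psi(r)+\mathbf 1_{K^c}M]-E\xi+\iota.\tag{9}$$
Put $\delta=\|r-w^*\|_{w^*}$. By (B3), $\Psi(w^*)-\Psi(r)\ge\lambda\delta^2/(2(1+\delta))$. Combining this with (7), (8) and (9) yields
$$\lambda E\Big[\mathbf 1_K\frac{\delta^2}{2(1+\delta)}\Big]+\frac g2\Pr(K^c)+E\xi\le\rho'.\tag{10}$$

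*Step 4: the error.* We split the expectation over three events.

On $K\cap\{\delta\le1/4\}$ we use Lemma 4.4. By Cauchy–Schwarz and (10), the contribution is at most
$$16\ell\sqrt{2.5\rho'/\lambda}\le26\sqrt{D\rho'},$$
because (6) and $\ell\le2$ imply $\ell^2/\lambda\le D$.

On $K\cap\{\delta>1/4\}$, (B2) gives
$$M-\theta\cdot r\le d\lambda+\sqrt d\,\lambda\delta\le5d\lambda\delta.$$
Here $\delta^2/(2(1+\delta))\ge\delta/10$. By Lemma 4.3 and (10), the contribution is at most $100dD\rho'$.

On $K^c$ the last routine is THREAT. By Lemma 4.1 and (10),
$$E[\mathbf 1_{K^c}(M-\theta\cdot w)]\le\ell\Pr(K^c)+E\xi+\eta+2/n\le(4d+5)\rho'+2\eta .$$
By Lemma 4.3, the contribution is $O(dD\rho'+D\eta)$.

Together with (5), this shows that in both cases
$$E\,\mathrm{Err}(\hat\theta)=O\big(\sqrt{D\rho'}+dD\rho'+dD\eta\big).$$
Substituting $D=O(d^2\log T)$, $\iota=O(d\log T/T)$ and $\iota\le\eta=O(\sqrt{d/T})$ completes the proof. □

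In particular, expected error $\epsilon$ is reached with $T=\tilde O(d^7/\epsilon^2)$ episodes, provided $\rho\log T$ is at most a small constant times $\min\{\epsilon^2/d^2,\epsilon/d^3\}$. The algorithm does not need to know $\rho$.

**Optimal values.** Let $\hat f(y)=\max_\pi\hat\theta\cdot\phi(\pi,y)$. Theorem 4.5 also holds with $\mathrm{Err}(\hat\theta)$ replaced by
$$\inf_{\lambda>0,\ \kappa\in\mathbb R}\ \sup_y|\lambda\hat f(y)+\kappa-f(y)|,$$
which is the criterion of Fu et al. up to an affine map. It suffices to check that Lemmas 4.3 and 4.4 bound this quantity too.

For Lemma 4.3, inequality (2) places every $f(y)$ within the stated bound of $M$, so we take $\kappa=M$ and $\lambda\to0$. For Lemma 4.4, take $\kappa=(\theta-\lambda\hat\theta)\cdot w^*$. By (3) and (B4), the two objectives differ by at most $2\delta(2\ell+e)\le12\delta\ell$ at both maximizers.

The uniform guarantee also rules out the spurious equilibria exhibited by Freihaut and Ramponi (2025).

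**Corollary 4.5.1.** *Suppose that some players of an $N$-player game each have a learned reward of error at most $\epsilon$, and give the remaining players arbitrary rewards. Then every Nash equilibrium computed with the learned rewards is an $\epsilon$-Nash equilibrium under the true ones.*

*Proof.* Each modeled player best-responds under its learned reward to the joint policy of the others, so Definition 3.1 applies. The remaining players have zero regret. □

### 4.2 On the Choice of Barrier

With the entropic barrier, $\hat\theta$ is the parameter for which the density proportional to $e^{\hat\theta\cdot x}$ on $F$ has mean $w$. The estimator is then a form of maximum-entropy feature matching. The regularization comes from the opponent and is not assumed of the agent.

For tabular rewards there is a more explicit choice. Let the horizon be $H$, let states include the time step, and let per-step rewards lie in $[-1/H,1/H]$. Take $\phi(\tau)$ to be the empirical frequency of the $d$ triples $(s,a,b)$ of a state and two actions. Then $F$ is the set of nonnegative solutions of the flow equations. We may use $h(x)=-\sum_j\log x_j$, summed over reachable triples and shifted to have minimum zero. The learned reward is
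$$\hat\theta(s,a,b)=-1/w(s,a,b).$$

The centroid in THREAT can also be avoided. For each coordinate, take a point of $\{\phi(\pi_t,y)\}_y$ that maximizes it, and let $z_t$ be the average of these $d$ points. For any $x$ in that set, $((d+1)z_t-x)/d$ is nonnegative and solves the flow equations. So $z_t$ lies in the set and is balanced, which is all that Lemma 4.1 uses.

After the one-time convex program for $c$, every step then reduces to linear algebra, linear programs and backward inductions of polynomial size. No general-sum equilibrium is computed.

## 5. The Limits of Fixed Opponents

We now show that varying the opponent is not enough. Learners in this section may be adaptive and randomized, and may output any predictor. They must succeed with probability $2/3$ for every reward and every rule for breaking ties.

Both lower bounds use the following observation. Let the reward be indexed by a uniformly random $\sigma$, and suppose that:

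- each query has a default answer, independent of $\sigma$, that is a best response with probability at least $1-p$;
- each predictor is accurate for at most half of the indices $\sigma$.

Compare the real run of a learner with a run on default answers. After $Q$ queries its success probability is at most $1/2+Qp$. Hence $Q\ge1/(6p)$.

**Theorem 5.1.** *There is a two-player game with horizon 2, $S+2$ states and two actions per player in which error below $1/8$ requires $e^{S/8}/6$ queries. In any game, $(9/\epsilon)^d$ queries suffice for error $\epsilon\le1$. For fixed $\epsilon<1/8$, the worst-case query complexity is therefore $2^{\Theta(d)}$.*

*Proof.* In the initial state the agent either leaves, earning $3/4$ and moving to a state with no reward, or enters. Entering leads to a uniformly random state $s\in\{1,\dots,S\}$. There the agent earns 1 if the opponent plays $\sigma_s$, and 0 otherwise, where $\sigma\in\{0,1\}^S$. The tabular dimension is $d=O(S)$.

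The default answer is to leave. For fixed $y$, the value of entering is an average of $S$ independent variables in $[0,1]$ with mean $1/2$. Hoeffding's inequality gives $p\le e^{-S/8}$.

A predictor that is accurate for $\sigma$ enters with probability above $1/2$ against the opponent that plays $\sigma$. It enters with probability below $1/2$ against the opponent that plays the complement. So it cannot be accurate for both $\sigma$ and its complement, and the lower bound follows.

For the upper bound, take an $\epsilon/4$-net of the rewards in the supremum norm over trajectories. It has at most $(9/\epsilon)^d$ members. Keep those members for which all answers so far are $\epsilon/2$-optimal. The member nearest to $\theta$ is always kept.

If some $y$ has no response that is $\epsilon/2$-optimal for all remaining members, query it. This removes at least one member. When no such $y$ remains, the common responses define a predictor of error at most $\epsilon$. □

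The lower bound persists if the learner chooses the opponent's reward and is shown an equilibrium. Fix the agent's irrelevant second action, and let the opponent's second action maximize its own reward. This choice does not depend on $\sigma$. One query then gives the agent's first action, and the opponent's best reply to it completes a subgame-perfect equilibrium.

**Theorem 5.2.** *Consider normal-form games with $A$ agent actions, $B$ opponent actions and payoffs in $[-1,1]$. Let $\epsilon$ be sufficiently small, $A\ge\epsilon^{-17}$, and $B\ge(\epsilon^{-2}\log A)^3$. The query complexity of reaching error $\epsilon$ is $B^{\Theta(\epsilon^{-2}\log A)}$.*

*Proof.* The upper bound uses the sampling argument of Althöfer (1994). Query every empirical distribution of $k_0=\lceil8\epsilon^{-2}\log(2A)\rceil$ opponent actions. Given $y$, draw $k_0$ actions from it and play the stored answer. The expected regret is at most twice the expected largest sampling error over the $A$ rows. This is at most $2\sqrt{2\log(2A)/k_0}\le\epsilon$.

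For the lower bound, let $q$ be the largest power of two below $4/\epsilon^2$. Put
$$\epsilon_1=4/\sqrt q>2\epsilon,\qquad G=\lfloor\tfrac12\log_2A\rfloor,\qquad k=qG,\qquad m=\lfloor B/k\rfloor.$$
Arrange the columns in $k$ blocks of size $m$, and the blocks in $G$ groups of size $q$. Spare rows and columns will be duplicates. For a strategy $y$, let $v_i\in\mathbb R^q$ list the masses of the blocks in group $i$.

*The known rows.* Cubic polynomials over the field of order $q$ give a four-wise independent family of $q^4$ vectors $\chi\in\{\pm1\}^q$. The second and fourth moments imply $E|\chi\cdot v|\ge\|v\|_2/\sqrt3$ for every $v$.

Discard the vectors with $|\chi\cdot\mathbf 1|>4\sqrt q$. They have probability at most $1/16$, so they contribute at most $\|v\|_2/4$ to this expectation.

For each remaining $\chi$ and each $e\in\{\pm1\}^G$, include a row paying $e_i\chi_j$ on block $j$ of group $i$. For each $e$, also include a row paying $(e_i-\bar e)/2$ on group $i$, where $\bar e$ is the mean of $e$. These are fewer than $A$ rows. Their best payoff $f_0$ satisfies
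$$f_0(y)\ge\max\Big\{0.3\sum_i\|v_i\|_2,\ \ \frac12\sum_i\big|\|v_i\|_1-1/G\big|\Big\}.\tag{11}$$
When all blocks have equal mass, $f_0(y)\le\epsilon_1$.

*The hidden row.* Let $\sigma\in(\mathbb Z/m)^k$ select one column from each block. The hidden row pays $2\epsilon_1$ on selected columns and $-1$ elsewhere. Let $y_\sigma$ be uniform on the selected columns.

The hidden row wins by at least $\epsilon_1$ against $y_\sigma$, and loses by at least 1 against $y_{\sigma+\mathbf 1}$. So no predictor has error at most $\epsilon$ for both $\sigma$ and $\sigma+\mathbf 1$. Each predictor is therefore accurate for at most half of the indices.

*The chance of finding it.* The default answer is a best known row. Suppose it is wrong for $y$. Then $0\le f_0(y)\le2\epsilon_1$, and unselected columns have total mass at most $2\epsilon_1$.

Call a block *hit* if its selected column carries more than half of its mass. Blocks that are not hit have total mass at most $4\epsilon_1$. We claim that at least $c_0k$ blocks are hit, where $c_0=10^{-5}$.

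Otherwise, at least half of the groups have at most $2c_0q$ hit blocks each. By the second term of (11), the hit blocks in these groups have total mass at least $1/2-6\epsilon_1\ge1/4$. The first term and Cauchy–Schwarz then give
$$f_0(y)\ge\frac{0.075}{\sqrt{2c_0q}}>2\epsilon_1,$$
a contradiction.

For fixed $y$, blocks are hit independently, each with probability at most $1/m$. Hence $p\le(3/(c_0m))^{c_0k}=B^{-\Omega(k)}$. Since $k=\Theta(\epsilon^{-2}\log A)$, the lower bound follows. □

## 6. The Limits of Reactive Opponents

The leading term of Theorem 4.5 contains two factors of $\sqrt d$. One comes from the weakness of the universal threat, and the other from spreading incentives over $d$ directions. Both are unavoidable.

**Theorem 6.1.** *Consider $2\times k$ normal-form games with payoffs in $[0,1]$, where $k\ge2$ and $d=2k$. Fix any match length $T$, any opponent strategy and any estimator.*

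*(a) For every $\rho\in(0,1]$, some reward and some $\rho$-rational agent give expected error at least $\min\{1,k\sqrt\rho\}/48$.*

*(b) There is a class of only $k$ rewards such that, for one of them and an exactly rational agent, the error is below $1/2$ with probability at most $(2T+1)/k$.*

*Proof.* Call the rows 0 and 1. Let $N_j$ be the expected number of times the opponent plays column $j$ when the agent always plays row 0. Then $\sum_jN_j=T$.

(a) Fix $j$ with $N_j\le T/k$. In column $j$, row 0 pays 0 and row 1 pays 1. In every other column $b$, row 0 pays 1 and row 1 pays $t_b\in[1/4,3/4]$.

Let $V(t)$ be the agent's optimal average return in the match. Always playing row 0 shows that $1-1/k\le V(t)\le1$.

Put $m=\lceil2/(k\sqrt\rho)\rceil$, and consider the grid of step $\gamma=1/(4m)$ in $[1/4,3/4]^{k-1}$. We claim that there are three consecutive grid points $t^-,t,t^+$, along some coordinate $b$, with
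$$V(t^+)+V(t^-)-2V(t)\le\rho.\tag{12}$$
Suppose not. Then on each grid line, one endpoint exceeds the midpoint in value by more than $\rho m^2/2$. Start at the center and move to such an endpoint in each coordinate in turn. This raises $V$ by more than $(k-1)\rho m^2/2\ge1/k$, which is impossible.

Take an optimal strategy for $t$. Its return is affine in the payoffs, so its suboptimalities for $t^+$ and $t^-$ sum to the left side of (12). It is therefore $\rho$-rational for both, and the learner's data have the same law under both.

Now mix columns $b$ and $j$ so that the two rows tie under $t$. Column $b$ receives weight at least $1/2$. Against this opponent, $t^+$ and $t^-$ prefer opposite rows, each by at least $\gamma/2$. The regrets of any prediction under the two rewards thus sum to at least $\gamma/2$. One of the two expected errors is at least
$$\gamma/4\ge\min\{1,k\sqrt\rho\}/48.$$

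(b) Let reward $j$ be as above with all $t_b=0$. An optimal agent has at most $N_j$ episodes of payoff zero in expectation. Couple its match with the match in which the agent always plays row 0.

The two matches agree until the agent first plays row 1. In that episode, either the opponent plays $j$ in both matches, or the optimal agent earns zero. Each of these events has probability at most $N_j$. So the matches differ with probability at most $2N_j$.

By considering pure opponents, we see that a predictor has error below $1/2$ for at most one $j$. The success probability, averaged over $j$, is therefore at most $(1+2T)/k$. □

For $\rho\le d^{-5}$, take $T$ of order $\rho^{-3}$ in Theorem 4.5. Together with part (a), this places the best worst-case error between constant multiples of $d\sqrt\rho$ and $d\sqrt{\rho\log(1/\rho)}$. Part (b) shows that the linear dimension cannot be replaced by the logarithm of the size of the reward class.

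## 7. Conclusions and Future Work

Player-agnostic rewards can be learned in every finite-horizon Markov game with a linear reward class, from polynomially many episodes and without assuming identifiability. Reducing to single-agent problems against fixed opponents cannot achieve this, however the opponents are chosen. The exponential gain comes from giving the agent a reason, within the game, to show what it prefers.

The result has several limitations. The learner must know the dynamics and control the other players. The agent must plan across episodes against the announced strategy; for an agent that best-responds one episode at a time, the bounds of Section 5 apply. We have not tested the method empirically.

The dependence of the match length on $d$ remains open between linear and $d^7$. It would also be useful to handle unknown dynamics, and to learn the rewards of several strategic agents in the same match.
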